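# Quiet Nodes Can Replace Noisy Ones: Instance-Optimal Decentralized Non-convex Optimization with Heterogeneous Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When the nodes of a network have different gradient noise levels, the worst-case sample complexity of non-convex optimization is governed by the arithmetic mean of their standard deviations. We ask how much of the sampling at noisy nodes can be transferred to quiet ones on a given problem, when nothing is known about how the local objectives are related. We identify a quantity $\Gamma_0$, defined for every instance, that replaces the worst-case product $L\bar\sigma_{\rm AM}^2$ and can be arbitrarily smaller. We propose D-LNS, which learns during optimization which nodes can substitute for others. Its leading sample cost is $\Delta\Gamma_0/\epsilon^4$ times the cubed logarithm of the saving. For every instance, we prove a lower bound with leading term $\Delta\Gamma_0/\epsilon^4$ over the problems whose local objectives are at least as closely related. It holds for all randomized algorithms, even if they know these relations. As an application, we determine the complexity under Hessian similarity and bounded gradient dissimilarity, up to logarithms and lower-order terms. It is governed by trimmed means of the standard deviations.

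## 1 Introduction

Suppose that $m$ nodes of a connected network cooperate to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),$$

where each $f_i$ is smooth and possibly non-convex. Node $i$ observes unbiased gradients of $f_i$ with variance at most $\sigma_i^2$. The goal is an $\epsilon$-stationary point, meaning $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$, and the cost is the total number of samples.

Chen, Wei and Luo [1] show that the worst-case cost is $\Theta(\Delta L\bar\sigma^2\epsilon^{-4}+m\Delta L\epsilon^{-2})$. Here $\Delta$ bounds the initial gap, $L$ is the smoothness of $f$, and $\bar\sigma:=\bar\sigma_{\rm AM}=\frac1m\sum_i\sigma_i$. Their algorithm, D-NSS, samples node $i$ in proportion to $\sigma_i$.

On a particular problem, the opposite allocation may be correct. If all $f_i$ coincide, one should sample only the quietest node. If the nodes hold different mixtures of a few populations, a signed combination of quiet nodes may reproduce a noisy one. A combination may also be accurate over short distances only. Such relations are rarely known in advance, which leads to two questions:

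(i) *Which quantity replaces the arithmetic mean on a given instance?*

(ii) *Can one algorithm attain it without knowing how the nodes are related?*

For $w\in\mathbb R^m$, write

$$f_w=\sum_i w_if_i,\qquad \|w\|_\sigma=\sum_i\sigma_i|w_i|,\qquad u=(1/m,\dots,1/m),$$

so that $f=f_u$ and $\|u\|_\sigma=\bar\sigma$. Let $\mathrm{Lip}(z)$ be the Lipschitz constant of $\nabla f_z$. Our answer to (i) is

$$\Gamma_0=\sup_{\ell>0}\ \ell\,S(\ell)^2,\qquad S(\ell)=\min\{\|w\|_\sigma:\ \mathrm{Lip}(u-w)\le\ell\}. \tag{1}$$

Thus $S(\ell)$ is the noise level of the quietest combination that reproduces $f$ up to an $\ell$-smooth remainder. It always holds that $\Gamma_0\le L\bar\sigma^2$.

We answer (ii) with D-LNS (Decentralized optimization with Learned Node Substitution). Under the assumptions of [1], and with no information about the relations among the $f_i$, it uses

$$O\left(\frac{\Delta\Gamma_0}{\epsilon^4}\log^3\frac{2L\bar\sigma^2}{\Gamma_0}\right)+\tilde O\left(\frac{m\Delta L+m^2\bar\sigma^2}{\epsilon^2}\right)$$

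samples. The leading term is never larger in order than that of D-NSS, and its logarithm does not involve $\epsilon$. We prove a lower bound with leading term $\Omega(\Delta\Gamma_0\epsilon^{-4})$ for algorithms that are given the entire function $\mathrm{Lip}(\cdot)$. We also refine both bounds to exploit combinations whose error is small without being smooth.

### 1.1 Related Work

Lu and De Sa [2] and Yuan et al. [3] obtain optimal decentralized rates under a common variance bound. Xin et al. [4] allow unequal variances and obtain their quadratic mean. Chen, Wei and Luo [1] reduce this to the arithmetic mean through the allocation known in statistics as Neyman allocation [5]. They prove a matching worst-case lower bound for span algorithms. None of these leading terms improves when the local objectives are related.

The closest work on substitution is by Chayti and Karimireddy [6]. Given a helper function with known Hessian dissimilarity $\delta$, they replace $L$ by $\delta$ in the leading number of calls to the target oracle. Even, Massoulié and Scaman [7] give upper and lower bounds for convex personalized learning with known pairwise distances between agents. Tupitsa et al. [8] learn aggregation weights by solving an auxiliary problem on the target loss at every step. Their guarantee compares with the clients whose distribution equals the target's. Patel et al. [9] study communication under similarity with a common noise bound. Our algorithm competes with all signed combinations of nodes at all distances, and the samples spent on learning are included in its cost.

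Several of our tools are borrowed. The dyadic gradient estimator follows nested and tree-based variance reduction [10, 11] and is related to delayed multilevel Monte Carlo [12]. We also use the analysis of normalized steps [13], the median trick and the center-of-gravity method [14, 15], and Levin's strategy of testing at all magnitudes [16]. The lower bounds combine the idea of a hardest one-dimensional subproblem [17] with zero-chains [18, 19].

## 2 D-LNS Algorithm

This section describes the algorithm and states its complexity. We order the nodes so that $\sigma_1\ge\dots\ge\sigma_m>0$.

### 2.1 Algorithm Design

Let $\mu$ be a gradient $\nabla f_w(x)$ or a difference $\nabla f_w(x)-\nabla f_w(x')$. We use two estimators of $\mu$.

- $\mathtt{Mean}(\mu,\alpha)$ replaces each local gradient by the average of $\lceil 2|w_i|\sigma_i\|w\|_\sigma/\alpha^2\rceil$ fresh samples. This is the allocation of [1], applied to $f_w$.
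- $\mathtt{Median}(\mu,\alpha)$ computes $\lambda$ independent copies of $\mathtt{Mean}(\mu,\alpha/6)$. It returns a copy within $2\alpha/3$ of more than half of the copies, or an arbitrary copy if there is none.

Their cost scales with $\|w\|_\sigma^2/\alpha^2$, so we would like to replace $u$ by a vector of smaller norm. The error that this causes in a gradient difference is measured by

$$\omega(z,r)=\sup_{\|x-x'\|\le r}\|\nabla f_z(x)-\nabla f_z(x')\|.$$

For a tolerance $\tau>0$, define

$$s_\tau(r)=\min\{\|w\|_\sigma:\ \omega(u-w,r)\le\tau\},\qquad \Gamma_\tau=\sup_{r>0}\frac{\tau}{r}\,s_\tau(r)^2. \tag{2}$$

This refines (1), since $\Gamma_\tau\le\Gamma_0$ by Lemma A.1.

Shorter distances admit quieter substitutes. We therefore keep a separate weight vector $w_j$ for each distance $2^jh$, where $h$ is the step length. For an integer $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$.

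**Algorithm 1: one epoch from $x_0$, with weights $w_0,\dots,w_{J-1}$**

1. Set $\alpha_J=\epsilon/(64\sqrt{J+1})$ and $y_0=\mathtt{Mean}(\nabla f(x_0),\alpha_J)$.
2. For $t=0,\dots,2^J-1$:
   - If $t\ge1$, set $y_t=y_{t^-}+\mathtt{Mean}\big(\nabla f_{w_{\nu(t)}}(x_t)-\nabla f_{w_{\nu(t)}}(x_{t^-}),\alpha_J\big)$.
   - Set $x_{t+1}=x_t-hy_t/\|y_t\|$, with the convention $0/0=0$.

We call $x_0,\dots,x_{2^J-1}$ the *iterates* of the epoch and $x_{2^J}$ its endpoint. The pair $(x_t,x_{t^-})$ is a *link* of level $\nu(t)$.

Good weights are unknown, but at each level they form a convex set. D-LNS runs a block of $n$ steps with trial weights and then audits randomly chosen links. Large errors are cheap to detect, so it checks many links coarsely and a few precisely. A failed audit gives a half-space containing the good weights, and the block is discarded. The outer loop tries the most ambitious saving first.

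**Algorithm 2: D-LNS**

For $J=I,I-1,\dots,0$, run the following *stage*.

1. Set $x=x^0$. For $0\le j<J$, set $R_j=2^{(j-J)/2}\bar\sigma$ and $\mathcal K_j=\{w:\|w\|_\sigma\le R_j\}$. If $J\ge1$, set $\tau_J=\epsilon/(600J)$.
2. Repeat the following until $T/n$ blocks have been accepted or some $\mathcal K_j$ has been cut $K$ times.
   - **Run.** Let $w_j$ be the centroid of $\mathcal K_j$. Run a *block* of $n/2^J$ consecutive epochs from $x$.
   - **Audit.** For each $j<J$ and $l=0,\dots,I$, draw $\lambda\Lambda2^l$ level-$j$ links of the block, independently and uniformly. For each drawn link $(p,p')$, compute
   $$\hat b=\mathtt{Median}\big(\nabla f_{u-w_j}(p)-\nabla f_{u-w_j}(p'),\,2^l\tau_J\big).$$
   Flag the link if $\|\hat b\|>5\cdot2^l\tau_J$.
   - **Accept.** If no link is flagged, accept the block and move $x$ to its endpoint.
   - **Cut.** Otherwise keep $x$. Take one flagged link $(p,p')$, with level $j$ and direction $e=\hat b/\|\hat b\|$. Each node computes
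   $$\hat a_i=\big\langle e,\ \mathtt{Median}\big(\nabla f_i(p)-\nabla f_i(p'),\ \tau_J\sigma_i/R_j\big)\big\rangle.$$
   Replace $\mathcal K_j$ by $\{w\in\mathcal K_j:\langle\hat a,w-w_j\rangle\ge0\}$.
3. If $T/n$ blocks were accepted, draw $\lambda$ of their $T$ iterates independently and uniformly. Output the one with the smallest $\|\mathtt{Median}(\nabla f(\cdot),\epsilon/8)\|$ and stop.

Stage $0$ has no links and accepts every block, so the algorithm always stops. Sums across nodes are computed exactly along a breadth-first spanning tree and then broadcast. Hence all nodes hold the same iterates.

### 2.2 Complexity Analysis of D-LNS

We work under the assumptions of [1]. The algorithm knows $\Delta$, $L$ and the $\sigma_i$.

**Assumption 2.1.** The initial point satisfies $f(x^0)-\inf f\le\Delta$.

**Assumption 2.2.** A call to node $i$ at $x$ returns $g_i(x;\xi)$ for a fresh independent $\xi$, where $\mathbb E g_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_i^2$.

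**Assumption 2.3.** The function $f$ is $L$-smooth, and every $f_i$ is $mL$-smooth.

**Assumption 2.4.** The network supports a symmetric doubly stochastic mixing matrix $0\preceq W\preceq \mathrm{Id}$ with spectral gap $\chi>0$.

Throughout, we assume $\epsilon^2\le\Delta L$ and put $\Lambda=\lceil\log_2(512\Delta L/\epsilon^2)\rceil$. The notation $\tilde O$ hides powers of $\Lambda$ and of $\log(2m\bar\sigma/\sigma_m)$.

**Theorem 2.5.** *Under Assumptions 2.1–2.4, run Algorithm 2 with*

$$h=\frac{\epsilon}{16L},\qquad T=2^\Lambda,\qquad K=\Big\lceil3m\ln\frac{75m\Lambda T\bar\sigma}{\sigma_m}\Big\rceil,\qquad\lambda=\lceil C\ln(mT)\rceil,$$

*where $C$ is a sufficiently large universal constant. Let $n=2^I$ be the largest power of two not exceeding $\max\{1,T/(\Lambda K)\}$. Then $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon^2$, and the algorithm uses $\tilde O(\Delta L/(\sqrt\chi\,\epsilon^2))$ communication rounds.*

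*Let $\tau=\epsilon/(600\Lambda)$, and let $\Gamma$ be any positive number in $[\Gamma_\tau,L\bar\sigma^2]$. With probability at least $1-T^{-2}$, the number of samples is at most*

$$O\left(\frac{\Delta\Gamma}{\epsilon^4}\log^3\frac{2L\bar\sigma^2}{\Gamma}\right)+\tilde O\left(\frac{m\Delta L+m^2\bar\sigma^2}{\epsilon^2}\right). \tag{3}$$

*The output guarantee remains valid if a run that would exceed (3) is stopped and returns $x^0$.*

The number $\Gamma$ is not an input of the algorithm. Taking $\Gamma=\Gamma_0$ gives the bound in the introduction. The number of rounds agrees with that of D-NSS up to logarithms. Table 1 compares the sample costs.

**Table 1.** Order of the coefficient of $\Delta/\epsilon^4$ in the sample complexity.

| Result | Coefficient |
|---|---|
| GT-SA [4] | $L\cdot\frac1m\sum_i\sigma_i^2$ |
| D-NSS [1] | $L\bar\sigma^2$ |
| D-LNS (Theorem 2.5) | $\Gamma_0\log^3(2L\bar\sigma^2/\Gamma_0)$ |
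| Lower bound (Theorem 3.2) | $\Gamma_0$ |

**Remark 2.6.** We count samples and rounds, not arithmetic operations. The proof needs only that each cut through $w_j$ removes a constant fraction of the volume of $\mathcal K_j$. Approximate centroids with this property can be computed by random walks [20].

## 3 Lower Bounds for Every Instance

A single instance has no meaningful lower bound, because an algorithm could have one of its stationary points built in. We therefore compare an instance with all problems whose local objectives are at least as closely related.

**Definition 3.1.** Let $\mathcal I=(f_1,\dots,f_m)$ satisfy Assumption 2.3. Consider instances $(f_1',\dots,f_m')$ in any dimension, together with oracles, that satisfy Assumptions 2.1 and 2.2 with the same $\Delta$ and $\sigma_i$. Primes denote quantities of such an instance.

- $\mathcal C_0(\mathcal I)$ consists of those with $\mathrm{Lip}'(z)\le\mathrm{Lip}(z)$ for all $z\in\mathbb R^m$.
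- $\mathcal C(\mathcal I)$ consists of those with $\omega'(z,r)\le\omega(z,r)$ and $\sup_x\|\nabla f'_z(x)\|\le\sup_x\|\nabla f_z(x)\|$ for all $z$ and $r$.

We have $\mathcal C(\mathcal I)\subseteq\mathcal C_0(\mathcal I)$, and both classes inherit Assumption 2.3. Below, an algorithm may be randomized, may choose nodes and points adaptively, communicates for free, and may depend on $\mathcal I$.

**Theorem 3.2.** *There are universal constants $c,C>0$ such that the following holds for every $\mathcal I$.*

*(a) An algorithm that finds an $\epsilon$-stationary point of every instance in $\mathcal C_0(\mathcal I)$ with at most $N$ samples must have*

$$N\ge\frac{c\,\Delta\Gamma_0(\mathcal I)}{\epsilon^4}-C\Big(1+\frac{\bar\sigma^2}{\epsilon^2}\Big).$$

*(b) If it is only required to do so on $\mathcal C(\mathcal I)$, then with $\tau'=C\Lambda\epsilon$,*

$$N\ge\frac{\Delta\Gamma_{\tau'}(\mathcal I)}{\tau'^4}-\frac{\bar\sigma^2}{\epsilon^2}.$$

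Every member of $\mathcal C_0(\mathcal I)$ has $\Gamma_0'\le\Gamma_0(\mathcal I)$. Thus Theorems 2.5 and 3.2(a) determine the coefficient of $\epsilon^{-4}$ on each class $\mathcal C_0(\mathcal I)$, up to a factor $O(\log^3(2L\bar\sigma^2/\Gamma_0))$. One algorithm attains this on all the classes at once, which is the sense in which D-LNS is instance-optimal. Part (b) gives the same conclusion for the finer classes, up to logarithmic factors in the cost and in the tolerance.

## 4 Complexity Under Similarity

We now evaluate the general bounds under two standard similarity conditions.

**Assumption 4.1.** For some $\delta\ge0$ and $\zeta\in(0,\infty]$, every map $\nabla f_i-\nabla f$ is $\delta$-Lipschitz and has norm at most $\zeta$.

Define the trimmed means $\bar\sigma_k=\frac1m\sum_{i=k}^m\sigma_i$, which omit the $k-1$ noisiest nodes. Let

$$\Psi(\tau)=L\sigma_m^2+\max_{1\le k\le m,\ k\ge m\tau/\zeta}\ \min\Big\{L,\frac{k\delta}{m}\Big\}\,\bar\sigma_k^2,$$

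where an empty maximum is zero.

**Theorem 4.2.** *Consider the instances satisfying Assumptions 2.1–2.4 and 4.1. Let $\tau$ and $\tau'$ be as in Theorems 2.5 and 3.2. Without knowing $\delta$ or $\zeta$, D-LNS satisfies (3) with leading term*

$$O\left(\frac{\Delta\Psi(\tau/4)}{\epsilon^4}\log^3\frac{2\bar\sigma}{\sigma_m}\right).$$

*Every algorithm for this class needs at least $\Delta\Psi(\tau')/(16\tau'^4)-\bar\sigma^2/\epsilon^2$ samples. If $\zeta=\infty$, then $\Psi$ is constant and at least $\Omega(\Delta\Psi/\epsilon^4)-O(1+\bar\sigma^2/\epsilon^2)$ samples are needed.*

For $\delta\ge mL$ and $\zeta=\infty$, the term $k=1$ gives $\Psi=\Theta(L\bar\sigma^2)$ and recovers the rate of [1]. A finite $\zeta$ removes roughly the $m\epsilon/\zeta$ noisiest nodes from the leading term.

For a quantitative example, take $\sigma_i=\sigma/i^2$, $\delta\le L$ and $\zeta=\infty$. Then

$$L\bar\sigma^2=\Theta(L\sigma^2/m^2),\qquad \Psi=\Theta(L\sigma^2/m^4+\delta\sigma^2/m^3).$$

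The leading term improves on D-NSS by the factor $\min\{m^2,mL/\delta\}$, up to $\log^3(2m)$.

**Remark 4.3.** A saving does not require any two nodes to be similar. Suppose that $f_i=\sum_c\Pi_{ic}\phi_c$, as happens when nodes hold the same classes in different proportions. Then $\Gamma_0\le L\sigma_\Pi^2$, where $\sigma_\Pi=\min\{\|w\|_\sigma:\Pi^\top w=\Pi^\top u\}$ is the value of Elfving's optimal design problem [21]. D-LNS benefits from this bound without knowing $\Pi$.

## 5 Conclusion

The arithmetic mean describes the hardest instance with given noise levels. On other instances, the leading cost is determined by how well quiet combinations of nodes reproduce the objective at each distance. These combinations can be learned, and the audits and cuts cost only $\tilde O(\epsilon^{-2})$ samples for fixed problem parameters. Our optimality claims concern the $\epsilon^{-4}$ term. We do not know whether the cubed logarithm is necessary, or whether the factor $m^2$ in the cost of learning can be reduced.

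## A Some Basic Results

**Lemma A.1.** *The maps $\mathrm{Lip}(\cdot)$ and $\omega(\cdot,r)$ are seminorms, and $\omega(z,\cdot)$ is nondecreasing. Moreover:*

*(a) $\omega(z,kr)\le k\,\omega(z,r)$ for integers $k\ge1$, and $\omega(z,r)\le r\,\mathrm{Lip}(z)\le mLr\|z\|_\sigma/\sigma_m$.*

*(b) $s_\tau(r)\le S(\tau/r)\le\bar\sigma$, and $S(\ell)=0$ for $\ell\ge L$. Hence $\Gamma_\tau\le\Gamma_0\le L\bar\sigma^2$.*

*(c) $\Gamma_{\tau'}\le2\Gamma_\tau$ whenever $\tau'\ge\tau>0$.*

*Proof.* The opening claims follow from the definitions. For (a), split a segment into $k$ equal parts, and use $\mathrm{Lip}(z)\le mL\|z\|_1$. For (b), use (a) and the choices $w=u$ and $w=0$. For (c), let $k=\lfloor\tau'/\tau\rfloor$. By (a), $s_{\tau'}(r)\le s_\tau(r/k)$, so $\Gamma_{\tau'}\le\frac{\tau'}{k\tau}\Gamma_\tau\le2\Gamma_\tau$. ∎

**Lemma A.2.** *Conditionally on the past, $\mathtt{Mean}(\mu,\alpha)$ is unbiased and has mean squared error at most $\alpha^2$. It uses at most $2|\mathrm{supp}\,w|+4\|w\|_\sigma^2/\alpha^2$ samples. The estimate $\mathtt{Median}(\mu,\alpha)$ is within $\alpha$ of $\mu$ with conditional probability at least $1-e^{-\lambda/8}$.*

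*Proof.* With batch sizes $B_i$, the mean squared error is at most $2\sum_{i:w_i\ne0}w_i^2\sigma_i^2/B_i\le\alpha^2$. The cost is at most $2\sum_iB_i$.

By Markov's inequality, each copy in $\mathtt{Median}$ is within $\alpha/3$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies are this accurate, except with probability $e^{-\lambda/8}$. In that case every accurate copy qualifies for selection, and every qualifying copy is within $2\alpha/3$ of an accurate one. ∎

**Lemma A.3 (Grünbaum [15]).** *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.*

**Lemma A.4.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^m$ and let $\tau>0$. Suppose that $s=\min\{\|w\|_\sigma:\|u-w\|_*\le\tau\}$ is positive. Then there is $a\in\mathbb R^m$ such that*

$$\langle a,u\rangle=1,\qquad|a_i|\le\sigma_i/s\ \text{ for all } i,\qquad|\langle a,z\rangle|\le\|z\|_*/\tau\ \text{ for all } z.$$

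*Proof.* The set $\{w+z:\|w\|_\sigma<s,\ \|z\|_*\le\tau\}$ is open, convex and symmetric. It contains $0$ and does not contain $u$. By separation, there is $a$ with $\langle a,u\rangle=1$ and $|\langle a,\cdot\rangle|\le1$ on this set. Take first $z=0$ and then $w=0$, and use homogeneity. ∎

## B The Proof of Theorem 2.5

We begin with deterministic counts. The choice of $n$ gives $I\le\Lambda$ and $T/n\le2\Lambda K$. A stage with $J\ge1$ exists only if $n\ge2$, in which case $\Lambda K\le T/n$. Such a stage rejects at most $JK\le T/n$ blocks, and stage $0$ rejects none. Every stage therefore has at most $2T/n$ blocks and $2T$ steps.

The *bias* of a level-$j$ link $(p,p')$ is $b=\nabla f_{u-w_j}(p)-\nabla f_{u-w_j}(p')$. Let $\bar G$ be the average of $\|\nabla f\|$ over the $T$ accepted iterates of the final stage. Let $\mathcal E$ be the event that all of the following hold.

1. Every call to $\mathtt{Median}$ attains its stated accuracy.
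2. In every audit and for all $j,l$: if at least a fraction $2^{-l}/\Lambda$ of the level-$j$ links have $\|b\|>6\cdot2^l\tau_J$, then one of them is drawn for the pair $(j,l)$.
3. One of the final $\lambda$ candidates has gradient norm at most $2\bar G$.

An individual requirement of these three types fails with conditional probability at most $e^{-\lambda/8}$, $e^{-\lambda}$ and $2^{-\lambda}$, respectively. There are $O(\lambda\Lambda^3T+m\Lambda T)$ requirements. A union bound gives $\mathbb P(\mathcal E)\ge1-T^{-2}$ when $C$ is large enough.

Unrolling the recursion in Algorithm 1 gives

$$y_t-\nabla f(x_t)=\varepsilon_t-\sum_{k\in\{t,\,t^-,\,(t^-)^-,\dots\}\setminus\{0\}}b_k. \tag{4}$$

Here $b_k$ is the bias of $(x_k,x_{k^-})$, and $\varepsilon_t$ is the sum of the errors of at most $J+1$ calls to $\mathtt{Mean}$. We bound the two parts separately.

**Lemma B.1.** *On $\mathcal E$, the norm of the bias sum in (4), averaged over the $n$ steps of any accepted block, is at most $\epsilon/64$.*

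*Proof.* The sum is empty when $J=0$, so let $J\ge1$ and fix $j<J$. A link drawn for $(j,l)$ with $\|b\|>6\cdot2^l\tau_J$ would be flagged. Hence, for every $l\le I$, the fraction of such links is below $2^{-l}/\Lambda$. For $l=I$ this fraction is below $1/n$, so there is no such link. The mean of $\|b\|$ at level $j$ is therefore at most

$$6\tau_J+\sum_{l=0}^{I-1}6\cdot2^{l+1}\tau_J\cdot\frac{2^{-l}}{\Lambda}\le18\tau_J.$$

A block has $n/2^{j+1}$ links of level $j$, and each occurs in (4) for exactly $2^j$ steps. Summing over levels bounds the required average by $9J\tau_J\le\epsilon/64$. ∎

**Lemma B.2.** *Let $Z_J=\frac1T\sum\|\varepsilon_t\|$, where the sum covers all steps of stage $J$, including rejected ones. Set $Z_J=0$ if the stage is not run. Then $(\mathbb E\max_JZ_J^2)^{1/2}\le\epsilon/16$.*

*Proof.* Put $\alpha=\epsilon/64$. Let $Y_k$ be the average of $\|\varepsilon_t\|$ over the $k$-th epoch of stage $J$, or zero if that epoch is not run. Let $\mathcal F_k$ be the history before it.

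The errors of successive calls to $\mathtt{Mean}$ are martingale differences. Thus $\mathbb E[\|\varepsilon_t\|^2\mid\mathcal F_k]\le(J+1)\alpha_J^2=\alpha^2$, and so $\mathbb E[Y_k^2\mid\mathcal F_k]\le\alpha^2$. There are at most $2T/2^J$ epochs, which gives

$$Z_J\le2\alpha+M_J,\qquad M_J:=\frac{2^J}{T}\sum_k\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big),\qquad\mathbb EM_J^2\le\frac{2^{J+1}\alpha^2}{T}.$$

Since $2^I\le T$, we have $\sum_J\mathbb EM_J^2\le4\alpha^2$. Minkowski's inequality now gives the bound $4\alpha=\epsilon/16$. ∎

The next lemma shows that the algorithm finds good weights when they exist. Call $J\in\{0,\dots,I\}$ *admissible* if $75J2^J\Gamma\le L\bar\sigma^2$.

**Lemma B.3.** *On $\mathcal E$, an admissible stage that is run produces an output.*

*Proof.* This is clear for $J=0$. Let $J\ge1$, fix $j<J$, and put $r=2^jh$. Since $\tau_J\ge\tau$, Lemma A.1(c) gives

$$s_{\tau_J}(r)^2\le\frac{2\Gamma r}{\tau_J}=\frac{75J2^j\Gamma}{L}\le R_j^2.$$

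The initial body $\mathcal B=\{w:\|w\|_\sigma\le R_j\}$ therefore contains a point $w^*$ with $\omega(u-w^*,r)\le\tau_J$. Define

$$\theta=\frac{\sigma_m}{75m\Lambda T\bar\sigma},\qquad\mathcal G=w^*+\theta(\mathcal B-w^*)\subseteq\mathcal B.$$

For $w\in\mathcal G$, Lemma A.1(a) gives $\omega(w-w^*,r)\le mL\cdot Th\cdot2\theta\bar\sigma/\sigma_m=\tau$. Hence $\omega(u-w,r)\le2\tau_J$.

Consider a cut at level $j$, and put $a_i=\langle e,\nabla f_i(p)-\nabla f_i(p')\rangle$. The link was flagged for some $l$, so

$$\langle a,u-w_j\rangle=\langle e,b\rangle\ge\|\hat b\|-2^l\tau_J>4\tau_J.$$

Let $w\in\mathcal G$. Since $\|p-p'\|\le r$, we have $\langle a,u-w\rangle\le2\tau_J$. The accuracy of $\hat a$ gives

$$|\langle\hat a-a,w-w_j\rangle|\le\frac{\tau_J}{R_j}\|w-w_j\|_\sigma\le2\tau_J.$$

Combining these three inequalities yields $\langle\hat a,w-w_j\rangle>0$. Thus $\hat a\ne0$, and the cut retains all of $\mathcal G$.

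After $K$ cuts, Lemma A.3 would give $\theta^m\le(1-1/\mathrm e)^K<\exp(-K/3)\le\theta^m$, a contradiction. No level reaches $K$ cuts, so the stage accepts $T/n$ blocks. ∎

*Proof of Theorem 2.5.* **Accuracy.** Smoothness and the inequality $\langle g,y/\|y\|\rangle\ge\|g\|-2\|y-g\|$ give

$$f(x_{t+1})\le f(x_t)-h\|\nabla f(x_t)\|+2h\|y_t-\nabla f(x_t)\|+Lh^2/2.$$

The accepted blocks of the final stage form a path of $T$ steps from $x^0$. Sum along this path and apply (4) and Lemma B.1. On $\mathcal E$,

$$\bar G\le\frac{\Delta}{hT}+\frac{Lh}2+\frac\epsilon{32}+2\max_JZ_J\le\frac{3\epsilon}{32}+2\max_JZ_J.$$

By Lemma B.2, $(\mathbb E[\bar G^2\mathbf 1_{\mathcal E}])^{1/2}\le\epsilon/4$. On $\mathcal E$, the final selection ensures $\|\nabla f(x_{\rm out})\|\le2\bar G+\epsilon/4$.

Outside $\mathcal E$, we use only $\|x_{\rm out}-x^0\|\le Th$. This gives $\|\nabla f(x_{\rm out})\|\le\sqrt{2\Delta L}+LTh\le T\epsilon/8$. Altogether,

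$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le(3\epsilon/4)^2+T^{-2}(T\epsilon/8)^2\le\epsilon^2.$$

We show below that (3) holds on $\mathcal E$. The same calculation therefore covers the truncated algorithm.

**Samples for audits and cuts.** Since $\|u-w_j\|_\sigma\le2\bar\sigma$, one audit costs

$$\tilde O\Big(\sum_{l=0}^I2^l\Big(m+\frac{\bar\sigma^2}{4^l\epsilon^2}\Big)\Big)=\tilde O\Big(mn+\frac{\bar\sigma^2}{\epsilon^2}\Big).$$

A cut costs $O(\lambda(1+R_j^2/\tau_J^2))$ samples per node, hence $\tilde O(m+m\bar\sigma^2/\epsilon^2)$ in total. Over all stages there are at most $2(\Lambda+1)T/n=\tilde O(m)$ blocks. Audits, cuts and the final selection thus cost $\tilde O(mT+m^2\bar\sigma^2/\epsilon^2)$.

**Samples for epochs.** An epoch has $2^{J-j-1}$ links of level $j$, and $\|w_j\|_\sigma^2\le2^{j-J}\bar\sigma^2$. By Lemma A.2, it costs $O(m2^J+(J+1)^2\bar\sigma^2/\epsilon^2)$.

Let $J_*$ be the largest admissible stage. By Lemma B.3, only stages $J\ge J_*$ are run on $\mathcal E$. Their epochs cost

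$$O\Big(m\Lambda T+\frac{T\bar\sigma^2}{\epsilon^2}\sum_{J\ge J_*}\frac{(J+1)^2}{2^J}\Big)=O\Big(m\Lambda T+\frac{T\bar\sigma^2}{\epsilon^2}\cdot\frac{(J_*+1)^2}{2^{J_*}}\Big).$$

If $J_*=I$, the last term is $\tilde O(m\bar\sigma^2/\epsilon^2)$, because $T/n\le2\Lambda K$. Otherwise $J_*+1$ is not admissible, so $2^{-J_*}\le150(J_*+1)\Gamma/(L\bar\sigma^2)$. Admissibility of $J_*$ and $\Gamma\le L\bar\sigma^2$ also give $J_*+1\le\log_2(2L\bar\sigma^2/\Gamma)$. Substituting these bounds and $T=O(\Delta L/\epsilon^2)$ proves (3).

**Communication.** There is a Chebyshev polynomial in $W$ of degree $O(\log(2m)/\sqrt\chi)$ whose distance from $\mathbf 1\mathbf 1^\top/m$ in operator norm is less than $1/m$. All its entries are positive, so its degree bounds the diameter of the network. The algorithm performs $\tilde O(T)$ aggregations and broadcasts of vectors in $\mathbb R^d$ or, for cuts, in $\mathbb R^m$. Each takes a number of rounds proportional to the diameter. ∎

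## C The Proof of Theorem 3.2

Both parts give each node a multiple $a_iH$ of one hard function, with $a$ supplied by Lemma A.4. Part (a) uses the following published result.

**Lemma C.1 (Arjevani et al. [19], main theorem).** *There are universal $c_1,c_2>0$ with the following property. Let $\ell,s,\Delta>0$ and $\epsilon\le c_1\sqrt{\ell\Delta}$. Suppose that a randomized algorithm attains $\mathbb E\|\nabla H(x)\|\le\epsilon$ for every $\ell$-smooth $H$ with initial gap at most $\Delta$, in every dimension, and for every unbiased oracle of variance at most $s^2$. Then it needs at least $c_2\Delta\ell s^2/\epsilon^4$ queries, counting the output as a query.*

Part (b) requires a hard function whose gradient is small everywhere. The gradient bound for the chain of [18] grows like the square root of its length, so we construct a different chain. It borrows the tail-dependent gate of [19] and the radial confinement of [18].

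**Lemma C.2.** *There is a universal $c_0>0$ with the following property. For every integer $D\ge1$, there is a finitely supported distribution of $1$-smooth functions $F$ on a Euclidean space, with $\|\nabla F\|\le1$ and $F(0)-\inf F\le D$. Any randomized algorithm making at most $D$ exact gradient queries outputs a point with $\|\nabla F\|\le c_0/\ln(D+2)$ with probability at most $1/8$.*

*Proof.* The notation in this proof is local. Put

$$q=D+3,\qquad\kappa=\sqrt{2+\ln q},\qquad\rho=\frac1{2000\kappa},\qquad\beta=\frac\rho{\sqrt q},\qquad A=48.$$

**Step 1: a slowly moving curve.** Let $\psi(s)=\min\{s,s^{-1/2},(q+1-s)_+\}$ for $s>0$, and $\psi(s)=0$ otherwise. Let $\varphi(s)=\int_0^s\psi$. Define $\gamma:\mathbb R\to\mathbb R^q$ by $\gamma_j(t)=\varphi(t-j+1)$.

The arguments $t-j+1$ are spaced by one. Summing $\psi^2$, $(\psi')^2$ and $\varphi^2$ over them shows that $\|\gamma'\|\le\kappa$, that $\gamma'$ is $2$-Lipschitz, and that $\|\gamma\|\le3q$. All coordinates of $\gamma$ and $\gamma'$ are nonnegative.

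We have $\varphi(s)\le2\sqrt s$ for $s\ge0$. On $[1,q]$ we have $\varphi(s)=2\sqrt s-3/2$, so $\varphi\psi\ge1/2$ there. Suppose that $k$ is an integer with $1\le k\le t\le q$, and put $b=t-k+1$. Among the coordinates $j\ge k$, exactly $\lfloor b\rfloor\ge b/2$ have argument at least one. At most $2b$ have positive argument. Therefore

$$\langle\gamma_{\ge k},\gamma'_{\ge k}\rangle\ge b/4,\qquad\|\gamma_{\ge k}\|\le3b. \tag{5}$$

**Step 2: a gate.** Let $\vartheta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. For $x\in\mathbb R^q$, define

$$E_j(x)=\rho^{-2}\sum_{i\ge j}(|x_i|-\beta)_+^2,\qquad y_1(x)=x_1,\qquad y_j(x)=x_j\,\vartheta(E_{j-1}(x))\quad(j\ge2).$$

Given $x$, let $k$ be the smallest index with $E_k(x)\le1$. If there is none, $y$ is the identity near $x$. Otherwise, near $x$ we have $y_j=x_j$ for $j\le k$, while $y_j$ depends only on $x_{\ge j-1}$ for $j>k$. Also,

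$$\|y_{\ge k}\|\le\|x_{\ge k}\|\le\rho+\beta\sqrt q=2\rho. \tag{6}$$

Differentiate along a line with unit speed. For $j\ge k$, we have $|E_j'|\le2/\rho$ and, almost everywhere, $|E_j''|\le2/\rho^2$. We also have $|\vartheta'|\le3/2$, and $\vartheta'$ is $6$-Lipschitz. With (6), this gives

$$\|y'\|\le1+2\rho\cdot\frac3\rho=7,\qquad\|y''\|\le\frac6\rho+2\rho\cdot\frac{27}{\rho^2}=\frac{60}\rho\quad\text{a.e.}$$

So the Jacobian $\partial y$ has norm at most $7$ and is $O(1/\rho)$-Lipschitz.

**Step 3: the chain.** Let $\eta$ be the Huber function, with $\eta(0)=0$ and $\eta'(s)=\max\{-1,\min\{s,1\}\}$. Define

$$G(t,x)=\eta(t-q+1)+A\Phi,\qquad\Phi=\sqrt{1+\|v\|^2},\qquad v=\gamma(t)-y(x).$$

With $\mu=Av/\Phi$, we have

$$\partial_tG=\eta'(t-q+1)+\langle\mu,\gamma'\rangle,\qquad\nabla_xG=-(\partial y)^\top\mu.$$

Hence $\|\nabla_xG\|\le7A$, $\|\nabla G\|=O(\kappa)$, and $G$ is $O(\kappa^2)$-smooth. Moreover, $G\ge0$ and $G(0,0)\le q+A$. We establish three further properties.

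*(P1) If $|x_i|<\beta$ for all $i\ge j$, then $G$ agrees near $(t,x)$ with the function obtained by setting $x_{j+1},\dots,x_q$ to zero.*

Indeed, near $x$ the coordinates $x_{\ge j}$ contribute to none of the $E_i$, and $y_{>j}=0$.

*(P2) If $\|x\|\ge12q$, then $\langle\nabla_xG,x\rangle\ge0$.*

Locally, $y(x)-x$ is zero or depends only on $x_{\ge k}$. By (6), $\|y-x\|\le2\rho$ and $\|(\partial y)x-x\|\le16\rho$. Thus $y-\gamma$ and $(\partial y)x$ both lie within $\|x\|/3$ of $x$. Their inner product is therefore positive, and it has the same sign as $\langle\nabla_xG,x\rangle$.

*(P3) If $|x_i|<\beta$ for all $i\ge q-2$, then $\|\nabla G(t,x)\|>\rho$.*

Here $k\le q-2$. Suppose that $\|\nabla G\|\le\rho$. For $j<k$ we have $\partial_{x_j}G=-\mu_j$, so $\|\mu_{<k}\|\le\rho$.

First let $t\le k$. Then $\eta'(t-q+1)=-1$, and $\gamma_j=\gamma_j'=0$ for $j>k$. In particular, $|\mu_{k+1}|\le2A\rho$. Since $\partial_{x_k}G=-\mu_k-\mu_{k+1}\partial_{x_k}y_{k+1}$, we get $|\mu_k|\le(1+14A)\rho$. Consequently,

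$$\partial_tG\le-1+(2+14A)\rho\kappa<-1/2.$$

For $t>k$, we use the following consequence of (6):

$$\partial_tG\ge\eta'(t-q+1)+\frac A\Phi\langle\gamma_{\ge k},\gamma'_{\ge k}\rangle-(1+2A)\rho\kappa. \tag{7}$$

Let $k<t\le q$. We have $\|v_{<k}\|\le\rho\Phi/A\le\Phi/6$. By (5) and (6), $\Phi\le1+\Phi/6+3b+2\rho$, so $\Phi\le6b$. Then (5) and (7) give $\partial_tG\ge-1+A/24-97\rho\kappa>1/2$.

Finally, if $t>q$, then $\eta'(t-q+1)=1$, and (7) again gives $\partial_tG>1/2$. Each case contradicts $\|\nabla G\|\le\rho$.

**Step 4: hiding the coordinates.** Put $R=24q$ and $B=\lceil72q^2R^2/\beta^2\rceil$. Draw $\iota_1,\dots,\iota_q$ independently and uniformly from $\{1,\dots,B\}$. For $z\in\mathbb R^{q\times B}$, with the Euclidean norm on its entries, let $Pz=(z_{j,\iota_j})_{j\le q}$.

Let $\pi(z)=g(\|z\|)z/\|z\|$, where $g(0)=0$ and $g'(s)=\min\{1,(3-s/R)_+\}$. This map is the identity for $\|z\|\le2R$ and satisfies $\|\pi(z)\|\le3R$. Its Jacobian has norm at most one and is $O(1)$-Lipschitz. Define

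$$\hat F(t,z)=G(t,P\pi(z))+8A\,\eta\big((\|z\|-R)_+\big).$$

This function has gradient norm $O(\kappa)$, smoothness $O(\kappa^2)$, and initial gap at most $q+A\le52D$.

We claim that $\|\nabla\hat F\|>\rho/2$ whenever $x=P\pi(z)$ satisfies the hypothesis of (P3). If $\|z\|\ge R+1$, then $\|\nabla_z\hat F\|\ge8A-7A$. Otherwise,

$$\nabla_z\hat F=P^\top\nabla_xG+\alpha z,$$

where $\alpha\ge0$, and $\alpha=0$ unless $\|z\|>R$. If $\alpha\langle\nabla_xG,x\rangle\ge0$, then $\|\nabla_z\hat F\|\ge\|\nabla_xG\|$. If not, (P2) gives $\|x\|<12q<\|z\|/2$, and so

$$\|\nabla_z\hat F\|^2\ge\|\nabla_xG\|^2-\alpha\|z\|\|\nabla_xG\|+\alpha^2\|z\|^2\ge\tfrac34\|\nabla_xG\|^2.$$

Since $\partial_t\hat F=\partial_tG$, the claim follows from (P3).

Now fix the algorithm's random seed. Pad its run to $D$ queries and treat the output as query $D+1=q-2$. Consider an auxiliary run in which query $j$ is answered using $\hat F$ with $x_{j+1},\dots,x_q$ set to zero. Its $j$-th query $(t^j,z^j)$ depends only on $\iota_1,\dots,\iota_{j-1}$.

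At most $9R^2/\beta^2$ entries of $\pi(z^j)$ have magnitude at least $\beta$. Hence, for each $i\ge j$,

$$\mathbb P\big(|[P\pi(z^j)]_i|\ge\beta\big)\le\frac{9R^2}{\beta^2B}\le\frac1{8q^2}.$$

With probability at least $7/8$, none of these events occurs. In that case, (P1) and induction show that the auxiliary and actual runs coincide. The output then satisfies $\|\nabla\hat F\|>\rho/2$.

Finally, take $F(\cdot)=\hat F(\cdot/\kappa)/C'$ for a sufficiently large universal $C'$. It has the required regularity and gap. The gradient threshold becomes $1/(4000C'\kappa^2)$, which is at least $c_0/\ln(D+2)$ for a universal $c_0$. ∎

*Proof of Theorem 3.2.* **(a)** Fix $\ell$ with $s=S(\ell)>0$. Apply Lemma A.4 to the seminorm $\mathrm{Lip}$ with threshold $\ell$. Given any $H$ and oracle $g$ as in Lemma C.1, set $f_i'=a_iH$ and $g_i'=a_ig$.

The global objective is $H$, the variance at node $i$ is at most $a_i^2s^2\le\sigma_i^2$, and $\mathrm{Lip}'(z)\le\ell|\langle a,z\rangle|\le\mathrm{Lip}(z)$. This instance lies in $\mathcal C_0(\mathcal I)$, and one call to $g$ simulates a call to any node.

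If $\epsilon\le c_1\sqrt{\ell\Delta}$, Lemma C.1 gives $N+1\ge c_2\Delta\ell s^2/\epsilon^4$. Otherwise, $\Delta\ell s^2/\epsilon^4\le\bar\sigma^2/(c_1\epsilon)^2$. Taking the supremum over $\ell$ proves (a).

**(b)** Take $C\ge\max\{1,4/c_0\}$. Fix $r$ with $s=s_{\tau'}(r)>0$. Lemma A.1(b) implies $r>\tau'/L$. It suffices to prove

$$N\ge\frac{\Delta s^2}{\tau'^3r}-\frac{\bar\sigma^2}{\epsilon^2}.$$

The right side is nonpositive if $r>\Delta/\tau'$, so assume $r\le\Delta/\tau'$. Let $D=\lfloor2\Delta/(\tau'r)\rfloor\ge\Delta/(\tau'r)\ge1$. Since $D\le2\Delta L/\epsilon^2$, we have $\ln(D+2)\le\Lambda$.

Draw $F$ from Lemma C.2. Apply Lemma A.4 to $\omega(\cdot,r)$ with threshold $\tau'$. Start at $x^0=0$, and set

$$H(x)=\frac{\tau'r}2F(x/r),\qquad f_i'=a_iH,\qquad g_i'(x;\xi)=\frac{a_i\xi}p\nabla H(x),$$

where $\xi\sim\mathrm{Bernoulli}(p)$ and $1/p=1+4s^2/\tau'^2$.

The global objective is $H$, whose initial gap is at most $\Delta$. The oracles are unbiased. Since $\|\nabla H\|\le\tau'/2$, their variances are at most $a_i^2s^2\le\sigma_i^2$. For all $z$ and $r'>0$,

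$$\omega'(z,r')\le|\langle a,z\rangle|\,\tau'\min\Big\{1,\frac{r'}{2r}\Big\}\le\omega(z,r)\min\Big\{1,\frac{r'}{2r}\Big\}\le\omega(z,r').$$

The last step uses monotonicity if $r'\ge r$. If $r'<r$, it uses Lemma A.1(a) with $k=\lceil r/r'\rceil\le2r/r'$. Also, $\|\nabla f_z'\|\le\omega(z,r)/2\le\sup_x\|\nabla f_z(x)\|$. The instance therefore lies in $\mathcal C(\mathcal I)$.

By Markov's inequality, the output satisfies $\|\nabla H\|\le2\epsilon$ with probability at least $3/4$. At the rescaled point, this means $\|\nabla F\|\le4/(C\Lambda)\le c_0/\ln(D+2)$.

We can simulate the algorithm by drawing the variables $\xi$ ourselves and querying $\nabla F$ only when $\xi=1$. If $N\le D/(2p)$, more than $D$ such queries are needed with probability at most $1/2$. Stopping the simulation in that case gives a $D$-query algorithm that succeeds with probability at least $1/4$. This contradicts Lemma C.2. Hence $N>D/(2p)\ge2\Delta s^2/(\tau'^3r)$. ∎

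## D The Proof of Theorem 4.2

**Lemma D.1.** *For every $\tau>0$, all instances in the class of Theorem 4.2 satisfy $\Gamma_\tau\le4\Psi(\tau/4)$. Some instance in the class satisfies $\Gamma_\tau\ge\Psi(\tau)/16$.*

*Proof.* For the upper bound, move the weight of the $k$ noisiest nodes to node $m$. The resulting vector $w^{(k)}$ satisfies $f-f_{w^{(k)}}=\frac1m\sum_{i\le k}(f_i-f_m)$. With $\bar\sigma_{m+1}=0$, we get

$$\|w^{(k)}\|_\sigma\le\bar\sigma_{k+1}+\sigma_m,\qquad\omega(u-w^{(k)},r)\le\frac km\min\{2\delta r,4\zeta\}.$$

Only $r>\tau/L$ contributes to $\Gamma_\tau$. For such $r$, take the largest $k\in\{0,\dots,m\}$ for which the last bound is at most $\tau$. If $k=m$, then $\frac\tau rs_\tau(r)^2\le L\sigma_m^2$. Otherwise, $k+1>m\tau/(4\zeta)$ and $\tau/r<2\delta(k+1)/m$, so

$$\frac\tau rs_\tau(r)^2\le2L\sigma_m^2+4\min\Big\{L,\frac{(k+1)\delta}m\Big\}\bar\sigma_{k+1}^2\le4\Psi(\tau/4).$$

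For the lower bound, consider one-dimensional instances $f_i=a_iH$ with $x^0=0$ and exact gradients. Take

$$H'(x)=\max\{-\tau,\min\{\ell x,\tau\}\},\qquad\langle a,u\rangle=1,\qquad0\le a_i\le\sigma_i/s.$$

At $r=2\tau/\ell$, we have $\omega(z,r)=2\tau|\langle a,z\rangle|$. Any $w$ feasible in (2) thus has $\langle a,w\rangle\ge1/2$, and so $\|w\|_\sigma\ge s/2$. It follows that $\Gamma_\tau\ge\ell s^2/8$.

The choice $a_i=1$, $\ell=L$, $s=\sigma_m$ lies in the class and gives $\Gamma_\tau\ge L\sigma_m^2/8$. If $\delta>0$ and $k\ge m\tau/\zeta$, choose instead

$$s=\frac1m\sum_i\min\{\sigma_i,\sigma_k\},\qquad a_i=\frac{\min\{\sigma_i,\sigma_k\}}s,\qquad\ell=\min\Big\{L,\frac{k\delta}m\Big\}.$$

Then $s\ge\max\{\bar\sigma_k,k\sigma_k/m\}$, so $a_i$ and $|a_i-1|$ are both at most $m/k$. Each $f_i$ is therefore $mL$-smooth. The map $\nabla f_i-\nabla f$ is $\delta$-Lipschitz and has norm at most $m\tau/k\le\zeta$. This instance lies in the class and has $\Gamma_\tau\ge\ell\bar\sigma_k^2/8$. The best of these choices gives $\Gamma_\tau\ge\Psi(\tau)/16$. ∎

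*Proof of Theorem 4.2.* For the upper bound, apply Theorem 2.5 with $\Gamma=\min\{4\Psi(\tau/4),L\bar\sigma^2\}$. Since $\Gamma\ge L\sigma_m^2$, the logarithm in (3) is $O(\log(2\bar\sigma/\sigma_m))$.

For the lower bounds, let $\mathcal I$ be the instance from Lemma D.1 at tolerance $\tau'$. Applying Definition 3.1 to the combinations $f_i-f$ shows that every member of $\mathcal C(\mathcal I)$ satisfies Assumption 4.1. Theorem 3.2(b) then gives the first bound. If $\zeta=\infty$, every member of $\mathcal C_0(\mathcal I)$ also satisfies Assumption 4.1. The second bound follows from Theorem 3.2(a) and $\Gamma_0(\mathcal I)\ge\Gamma_{\tau'}(\mathcal I)\ge\Psi/16$. ∎
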